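\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mC}{\mathbf{C}}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Ups}{\boldsymbol{\Upsilon}}
\newcommand{\Del}{\boldsymbol{\Delta}}
\newcommand{\ta}{\widetilde{\mathbf{a}}}
\newcommand{\csm}{c_{\mathrm{sm}}}
\newcommand{\T}{^{\mathsf{T}}}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Robust Additively Coupled Games: A Counterexample and a Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
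\maketitle

\begin{abstract}
We revisit the main theorem of Parsaeefard, Sharafat, and van der Schaar (arXiv:1103.4868, Theorem 2) on the robust Nash equilibrium (RNE) of additively coupled games. It asserts that a $P$-matrix condition on the game without uncertainty implies uniqueness of the RNE, no gain in social utility, and a bound on the distance to the nominal equilibrium. The theorem cannot be proved as stated: one quadratic game with two users violates all three assertions. We give a short proof of a corrected version. Uniqueness holds under a stronger $P$-matrix condition that includes the curvature of the utilities in the uncertain observation. The distance bound holds with an additional factor. The utility comparison holds when each user's uncertainty is large enough to cover the resulting change in its observation. Examples show that the factor and, for two symmetric users, the uniqueness threshold are sharp. For power control with only a total power constraint per user, we prove uniqueness under the original condition and show that the other two assertions still fail.
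\end{abstract}

\section{Introduction}
\IEEEPARstart{U}{sers} who share a communication network often choose their strategies from a local measurement of the load or interference caused by the others. Non-cooperative games describe this situation, and variational inequalities give a convenient test for uniqueness of the Nash equilibrium (NE): a matrix $\Ups$, built from second derivatives of the utilities, should be a $P$ matrix \cite{FP}.

Measurements, however, contain errors. In worst-case robust games \cite{AB,HYF}, every user maximizes the utility that it can guarantee over a set of errors, and the resulting equilibrium is called a robust NE (RNE). Conditions for its uniqueness were given in \cite{NHF}. For rate maximization with uncertain channel gains, \cite{AALC} obtains a uniqueness condition that tightens as the uncertainty grows, and proves that uncertainty can raise the sum rate. Gains from robustness are also observed in the aggregative games of \cite{Feik}. For dynamic games, \cite{VLM} pairs each player with a penalized adversary, and derives a uniqueness condition when every adversary's problem is strongly concave.

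Parsaeefard, Sharafat, and van der Schaar \cite{PSS} treat a general class of games with additive coupling. Their Theorem 2 addresses three questions: 1) Is the RNE unique? 2) Is its social utility at most that of the NE? 3) Is its distance from the NE at most the size of the uncertainty divided by the strong monotonicity constant? The theorem answers yes to each whenever $\Ups$ is a $P$ matrix. (We refer throughout to the arXiv text, and make no claim about later published versions.)

In this paper, we show that all three answers are negative in general. We therefore do not prove that theorem at full strength. We prove a corrected theorem instead, and we prove the original uniqueness assertion for power control without per-channel power limits. Both uniqueness results follow from one inequality, obtained by applying the mean value theorem once and completing a square. The worst-case utility is never differentiated, and no result of \cite{PSS} is used.

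Several ingredients are known. The saddle-point formulation appears in \cite{PSS} and \cite{VLM}, and the latter is closest to our approach to uniqueness, although we need no strong curvature for the adversary. The cancellation of mixed derivatives in our inequality is the one that makes the operator of a saddle function monotone \cite{Rock}. The user-by-user comparison through a $P$ matrix follows \cite{FP}. The distance estimate is the standard sensitivity argument \cite{Daf}, also used in \cite{PSS}, with the size of the perturbation corrected.

Sections II and III describe the nominal and robust games. Section IV contains the counterexample and the corrected theorem, Section V treats power control, and Section VI concludes. Proofs are collected in the appendices.

\section{System Model}
We use the model of \cite{PSS}. There are $N$ users and $K$ dimensions. User $n$ chooses $\va_n$ from the nonempty set
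\begin{equation}
\cA_n=\Big\{\va_n\in\mathbb{R}^K:\ a_{n,k}^{\min}\le a_n^k\le a_{n,k}^{\max},\ \ \sum_k a_n^k\le a_n^{\max}\Big\},
\end{equation}
and $\cA=\prod_n\cA_n$. We call $\cA_n$ a \emph{simplex with budget} $a_n^{\max}>0$ when the constraints reduce to $\va_n\ge0$ and the sum constraint. The nominal observation of user $n$, and its utility at an arbitrary observation $\vg$, are
\begin{equation}
\vf_n(\va)=\sum_{m\ne n}\mX_{nm}\va_m+\mathbf{y}_n,\qquad
v_n(\va_n,\vg)=\sum_{k=1}^K v_n^k(a_n^k,g^k),
\end{equation}
where $\mX_{nm}=\diag(x_{nm}^1,\dots,x_{nm}^K)$. Norms are Euclidean for vectors and spectral for matrices, and vector inequalities are entrywise. We write $\nabla_a$ and $\nabla_g$ for the gradients in the two arguments of $v_n$, and define the diagonal matrices
\begin{equation}
\mH_n=-\nabla^2_{aa}v_n,\qquad \mB_n=\nabla^2_{ag}v_n,\qquad \mC_n=\nabla^2_{gg}v_n .
\end{equation}
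The following assumptions hold at all arguments that can occur, namely on the set $\cZ_n$ of Section III. \textbf{A1}) $v_n$ is increasing and concave in $\va_n$, i.e., $\nabla_av_n\ge0$ and $\mH_n\succeq0$. \textbf{A2}) $v_n$ is decreasing and convex in $\vg$, i.e., $\nabla_gv_n\le0$ and $\mC_n\succeq0$. \textbf{A3}) $v_n$ is twice differentiable near $\cZ_n$, with bounded first and second derivatives on $\cZ_n$.

A profile $\va^*$ is an NE if each $\va_n^*$ maximizes $v_n(\cdot,\vf_n(\va^*))$ on $\cA_n$. The maximum is denoted by $v_n^*$, and $v^*=\sum_nv_n^*$.

\textbf{Remark 1.} Let $\cF=(\cF_n)_{n=1}^N$, where $\cF_n(\va)=-\nabla_av_n(\va_n,\vf_n(\va))$. This map is strongly monotone if, for some $c>0$,
\[
(\va'-\va)\T(\cF(\va')-\cF(\va))\ge c\|\va'-\va\|^2\qquad\forall\,\va,\va'\in\cA .
\]
In that case, $\csm$ denotes the largest such $c$.

\textbf{Remark 2.} The matrix $\Ups$ has diagonal entries $\alpha_n$ and off-diagonal entries $-\beta_{nm}$, where
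\begin{equation}\label{nominal}
\alpha_n=\inf\lambda_{\min}(\mH_n),\qquad \beta_{nm}=\sup\|\mB_n\mX_{nm}\|
\end{equation}
are taken over the points $(\va_n,\vf_n(\va))$ with $\va\in\cA$. A $P$ matrix is one whose principal minors are all positive. A $P$ matrix $\mathbf{M}$ with nonpositive off-diagonal entries has an entrywise nonnegative inverse \cite[Ch.~6, Theorem 2.3]{BP}, so that
\begin{equation}\label{Mmatrix}
\mathbf{M}\vd\le\mathbf{q}\quad\Longrightarrow\quad\vd\le\mathbf{M}^{-1}\mathbf{q}.
\end{equation}

\section{Robust Games}
Given $\Del=(\varepsilon_1,\dots,\varepsilon_N)\ge0$, user $n$ guards against every observation error $\ve$ with $\|\ve\|\le\varepsilon_n$. Replacing the entries of $\ve$ by their absolute values preserves the norm and cannot raise a decreasing utility. The worst-case utility of \cite{PSS} is therefore
\begin{equation}\label{Psi}
\Psi_n(\va)=\min_{\ve\in\cE_n}v_n(\va_n,\vf_n(\va)+\ve),\qquad
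\cE_n=\{\ve\ge0:\|\ve\|\le\varepsilon_n\}.
\end{equation}
This involves $v_n$ only on the compact convex set $\cZ_n=\cA_n\times(\vf_n(\cA)+\cE_n)$. All our examples satisfy \textbf{A1}--\textbf{A3} on the full error balls as well.

\textbf{Definition 1.} A profile $\ta^*$ is an RNE if each $\ta_n^*$ maximizes $\Psi_n(\cdot,\ta^*_{-n})$ on $\cA_n$. We write $\widetilde u_n^*=\Psi_n(\ta^*)$ and $\widetilde u^*=\sum_n\widetilde u_n^*$.

Theorem 2 of \cite{PSS} asserts that, if $\Ups$ is a $P$ matrix, then for every $\Del$:
\begin{quote}
(C1) the RNE is unique;\qquad (C2) $\widetilde u^*\le v^*$;\qquad (C3) $\|\va^*-\ta^*\|\le\|\Del\|/\csm$.
\end{quote}

\section{RNE Analysis: Existence, Uniqueness, and Performance}

\subsection{Existence of the RNE}
We call $(\va_n,\ve_n)\in\cA_n\times\cE_n$ a \emph{saddle point at} $\vf$ if $\va_n$ maximizes $v_n(\cdot,\vf+\ve_n)$ on $\cA_n$ and $\ve_n$ minimizes $v_n(\va_n,\vf+\cdot)$ on $\cE_n$. By concavity and convexity, this is equivalent to
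\begin{equation}\label{foc}
(\va_n'-\va_n)\T\nabla_av_n\le0\le(\ve_n'-\ve_n)\T\nabla_gv_n
\qquad\forall\,(\va_n',\ve_n')\in\cA_n\times\cE_n,
\end{equation}
with the gradients evaluated at $(\va_n,\vf+\ve_n)$.

\textbf{Lemma 1.} A profile $\va$ is an RNE if and only if, for every $n$, there is an $\ve_n$ such that $(\va_n,\ve_n)$ is a saddle point at $\vf_n(\va)$.
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

\textbf{Remark 3.} In examples, (\ref{foc}) can be checked by inspection. On a simplex, its left inequality holds if $\va_n$ spends the whole budget on coordinates where $\nabla_av_n$ is largest. Its right inequality holds if $\varepsilon_n=0$, or if $\|\ve_n\|=\varepsilon_n$ and $-\nabla_gv_n$ is a positive multiple of $\ve_n$.

The existence statement of \cite{PSS} needs no correction.

\textbf{Theorem 1.} Under \textbf{A1}--\textbf{A3}, an RNE exists for every $\Del$.
\begin{IEEEproof}
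By (\ref{Psi}), $\Psi_n$ is a minimum over a fixed compact set, so it is continuous in $\va$ and concave in $\va_n$. Every game with such payoffs and nonempty compact convex strategy sets has an equilibrium \cite[Theorem 1]{Rosen}.
\end{IEEEproof}

\subsection{Failure of the Nominal Condition}

\textbf{Theorem 2.} There is a game with $N=K=2$ and quadratic utilities that satisfies \textbf{A1}--\textbf{A3}, has $\Ups=6\mathbf{I}$ and $\csm=6$, and violates each of (C1), (C2), and (C3) for $\Del=(5,5)$.
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

The Hessians in this example are constant, so taking (\ref{nominal}) over a larger set would not help. The argument in \cite[Appendix C]{PSS} uses the fact that the variational inequality for $\cF+\mathbf{q}$ has one solution for each fixed vector $\mathbf{q}$. The perturbation caused by the worst-case error, however, depends on the profile, and two RNEs may produce two different vectors $\mathbf{q}$.

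\subsection{Corrected Uniqueness Condition and Bounds}
The next lemma controls this dependence by eliminating the error. For two sets of variables, $\delta$ denotes the primed value minus the unprimed one.

\textbf{Lemma 2.} Let $(\va_n,\ve_n)$ and $(\va_n',\ve_n')$ be saddle points at $\vf$ and $\vf'$, respectively, where $\vf,\vf'\in\vf_n(\cA)$. At some point of the segment from $(\va_n,\vf+\ve_n)$ to $(\va_n',\vf'+\ve_n')$,
\begin{equation}\label{key}
\delta\va_n\T\mH_n\,\delta\va_n\ \le\ \delta\va_n\T\mB_n\,\delta\vf+\tfrac14\,\delta\vf\T\mC_n\,\delta\vf .
\end{equation}
\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}

The last term of (\ref{key}) has no counterpart in $\Ups$. To account for it, define
\[
\widetilde\alpha_n=\inf_{\cZ_n}\lambda_{\min}(\mH_n),\quad
b_{nm}=\sup_{\cZ_n}\|\mB_n\mX_{nm}\|,\quad
\gamma_{nm}=\sup_{\cZ_n}\|\mC_n^{1/2}\mX_{nm}\|,\quad
L_n=\sup_{\cZ_n}\|\mB_n\|,
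\]
and let $\widetilde{\Ups}$ have diagonal entries $\widetilde\alpha_n$ and off-diagonal entries $-\widetilde\beta_{nm}$, where
\begin{equation}
\widetilde\beta_{nm}=\tfrac12\Big(b_{nm}+\sqrt{b_{nm}^2+\widetilde\alpha_n\gamma_{nm}^2}\Big).
\end{equation}

\textbf{Theorem 3.} Assume \textbf{A1}--\textbf{A3}, and let $\Del_L=(L_1\varepsilon_1,\dots,L_N\varepsilon_N)\T$.
\begin{enumerate}
\item If $\widetilde{\Ups}$ is a $P$ matrix, the RNE is unique.
\item If $\Ups$ is a $P$ matrix and $\mathbf{r}=\Ups^{-1}\Del_L$, then at every RNE, $\widetilde u_n^*\le v_n^*$ for each user $n$ with
\begin{equation}\label{cover}
\sum_{m\ne n}\|\mX_{nm}\|\,r_m\le\varepsilon_n .
\end{equation}
In particular, $\widetilde u^*\le v^*$ if (\ref{cover}) holds for all $n$.
\item If $\Ups$ is a $P$ matrix, every RNE satisfies $\|\va_n^*-\ta_n^*\|\le r_n$ for all $n$. If $\cF$ is strongly monotone, every RNE satisfies
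\begin{equation}\label{distance}
\|\va^*-\ta^*\|\le\|\Del_L\|/\csm .
\end{equation}
\end{enumerate}
\begin{IEEEproof}
See Appendix D.
\end{IEEEproof}

\textbf{Remark 4.} Thus (C3) is valid for strongly monotone $\cF$ when all $L_n\le1$. Some normalization is unavoidable, because multiplying all utilities by a constant changes $\csm$ and moves no equilibrium. If each $v_n^k$ has the form $\phi(a)-(\mu a+\nu)g$, then $\widetilde{\Ups}=\Ups$, and (C1) is valid as stated. In general, $\widetilde{\Ups}$ depends on $\Del$ only through the sets $\cZ_n$.

For two users with common constants $\widetilde\alpha_n=\alpha$, $b_{nm}=b$, and $\gamma_{nm}=\gamma$, the hypothesis of part 1) reads $\alpha>b+\gamma^2/4$. Neither this threshold nor the factors $L_n$ can be improved.

\textbf{Proposition 1.} 1) For every $L>0$, there are a game satisfying \textbf{A1}--\textbf{A3} with all $L_n=L$, and a $\Del\ne0$, for which both bounds in part 3) of Theorem 3 are equalities. 2) For all $b,\gamma\ge0$ and $0<\alpha<b+\gamma^2/4$, there is, for suitable $K$ and $\Del$, a two-user game satisfying \textbf{A1}--\textbf{A3} that has these common constants and at least two RNEs.
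\begin{IEEEproof}
See Appendix E.
\end{IEEEproof}

\section{Logarithmic Utility Function}
Two applications are listed in \cite[Table I]{PSS}. The utility given there for Jackson networks is linear in $\va_n$, so $\alpha_n=0$ and $\Ups$ is never a $P$ matrix. The other application is power control, where
\begin{equation}\label{log}
v_n(\va_n,\vg)=\sum_{k=1}^K\log\Big(1+\frac{a_n^k}{g^k}\Big),\qquad x_{nm}^k\ge0,\quad y_n^k>0 .
\end{equation}
Here, $x_{nm}^k$ and $y_n^k$ are the normalized cross gains and noise powers. For simplex strategy sets, we can decide all three assertions under the original hypothesis.

\textbf{Theorem 4.} Consider the games (\ref{log}) in which every $\cA_n$ is a simplex. 1) If $\Ups$ is a $P$ matrix, the RNE is unique for every $\Del$. 2) Each of (C2) and (C3) fails in some game of this class for which $\Ups$ is a $P$ matrix.
\begin{IEEEproof}
See Appendix F.
\end{IEEEproof}

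Part 1) does not cover additional per-channel power limits. For those games, we prove uniqueness only under the condition on $\widetilde{\Ups}$ in Theorem 3.

\section{Conclusions}
The $P$-matrix condition on the nominal game implies none of the three assertions of \cite[Theorem 2]{PSS} in general. Uniqueness is restored by a stronger condition that includes the curvature in the observation, the distance bound by the factors $L_n$, and the utility comparison by (\ref{cover}). For power control on simplices, the inequality behind the corrected theorem also proves uniqueness under the nominal condition alone.

\appendices

\section{Proof of Lemma 1}
Fix $\va_{-n}$ and put $h(\vz,\ve)=v_n(\vz,\vf_n(\va)+\ve)$. If $(\va_n,\ve_n)$ is a saddle point, then for all $\vz\in\cA_n$,
\[
\Psi_n(\vz,\va_{-n})\le h(\vz,\ve_n)\le h(\va_n,\ve_n)=\Psi_n(\va).
\]
Conversely, let $\va$ be an RNE, and let $\ve_n$ minimize $\max_{\vz}h(\vz,\cdot)$ on $\cE_n$. For a continuous concave--convex function on a product of compact convex sets, the max-min equals the min-max \cite{Sion}. Hence $\min_{\ve}h(\va_n,\ve)=\max_{\vz}h(\vz,\ve_n)$. The value $h(\va_n,\ve_n)$ lies between these two numbers, so it equals both.

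\section{Proof of Theorem 2}
Let both strategy sets be simplices with budget $1$, and let $\vf_1=(13a_2^1,0)$ and $\vf_2=(13a_1^1,0)$. Writing $\va_n=(s,t)$ and $\vg=(\xi,\eta)$, give both users the utility $v_n=3w$, where
\begin{equation}
w=\big[38s-s^2+(28-\xi)^2\big]+\big[24t-t^2-(36-4t)\eta\big].
\end{equation}
This function is concave in $(s,t)$ and convex in $(\xi,\eta)$, and
\[
\nabla_aw=(38-2s,\ 24-2t+4\eta),\qquad -\nabla_gw=(56-2\xi,\ 36-4t).
\]
For errors of norm at most $5$, we have $\xi\le18$ and $\eta\ge-5$, so all four entries are positive. Thus \textbf{A1}--\textbf{A3} hold. (Translating $\mathbf{y}_n$ and the argument $\vg$ together would make all observations positive without changing the game.)

In the nominal game $\eta=0$, so $\cF_n(\va)=6\va_n-(114,72)$. Hence $\Ups=6\mathbf{I}$ and $\csm=6$, and each user's unique best response is always $(1,0)$. Direct substitution gives the following values.
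\[
\begin{array}{l|cccccc}
 & \va_n & \vf_n & \ve_n & \nabla_aw & -\nabla_gw & w\\ \hline
\text{NE, either user} & (1,0) & (13,0) & (0,0) & (36,24) & (30,36) & 262\\
\text{RNE, user 1} & (1,0) & (0,0) & (4,3) & (36,36) & 12\,(4,3) & 505\\
\text{RNE, user 2} & (0,1) & (13,0) & (3,4) & (38,38) & 8\,(3,4) & 39
\end{array}
\]
By Remark 3 and Lemma 1, the last two rows do form an RNE. Exchanging the users gives a second RNE, so (C1) fails. At either of them,
\[
\widetilde u^*=3\cdot544>3\cdot524=v^*,\qquad
\|\va^*-\ta^*\|=\sqrt2>\frac{5\sqrt2}{6}=\frac{\|\Del\|}{\csm},
\]
so (C2) and (C3) fail as well.

\section{Proof of Lemma 2}
Drop the index $n$, and let $\vz_\tau$, $0\le\tau\le1$, traverse the segment, which lies in $\cZ_n$. Put
\[
\varphi(\tau)=\delta\va\T\nabla_av(\vz_\tau)-\delta\ve\T\nabla_gv(\vz_\tau).
\]
By (\ref{foc}), $\varphi(0)\le0\le\varphi(1)$. The mean value theorem gives a $\tau$ with $\varphi'(\tau)\ge0$. At $\vz_\tau$,
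\begin{align*}
0\le\varphi'(\tau)
&=\delta\va\T\big(-\mH\,\delta\va+\mB(\delta\vf+\delta\ve)\big)
 -\delta\ve\T\big(\mB\,\delta\va+\mC(\delta\vf+\delta\ve)\big)\\
&=-\delta\va\T\mH\,\delta\va+\delta\va\T\mB\,\delta\vf+\tfrac14\delta\vf\T\mC\,\delta\vf
 -(\delta\ve+\tfrac12\delta\vf)\T\mC\,(\delta\ve+\tfrac12\delta\vf).
\end{align*}
Since $\mC\succeq0$, (\ref{key}) follows.

\section{Proof of Theorem 3}
We prove part 3) before part 2), which uses it.

1) An RNE exists by Theorem 1. Given two RNEs, let $d_n=\|\delta\va_n\|$. Fix $n$, and put $p=\sum_{m\ne n}b_{nm}d_m$ and $q=\sum_{m\ne n}\gamma_{nm}d_m$. Since $\delta\vf_n=\sum_{m\ne n}\mX_{nm}\delta\va_m$, Lemmas 1 and 2 give $\widetilde\alpha_nd_n^2\le pd_n+q^2/4$. Here $\widetilde\alpha_n>0$, as it is a diagonal entry of a $P$ matrix. Solving this quadratic inequality, and then using the triangle inequality in $\mathbb{R}^2$, we obtain
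\[
\widetilde\alpha_nd_n\le\tfrac12\Big(p+\sqrt{p^2+\widetilde\alpha_nq^2}\Big)\le\sum_{m\ne n}\widetilde\beta_{nm}d_m .
\]
Thus $\widetilde{\Ups}\vd\le0$, and (\ref{Mmatrix}) gives $\vd=0$.

3) Let $\va^*$ be any NE and $\ta^*$ any RNE, with errors $\ve_n$ as in Lemma 1. Put $\delta\va=\ta^*-\va^*$ and $d_n=\|\delta\va_n\|$. By the definition of $L_n$, the gradient $\nabla_av_n(\ta_n^*,\vf_n(\ta^*)+\ve_n)$ is within $L_n\varepsilon_n$ of $-\cF_n(\ta^*)$. Hence (\ref{foc}) gives $\delta\va_n\T\cF_n(\ta^*)\le L_n\varepsilon_nd_n$. Optimality at the NE gives $\delta\va_n\T\cF_n(\va^*)\ge0$. Therefore,
\begin{equation}\label{sens}
\delta\va_n\T\big(\cF_n(\ta^*)-\cF_n(\va^*)\big)\le L_n\varepsilon_nd_n .
\end{equation}
By the mean value theorem and (\ref{nominal}), the left side is at least $d_n(\Ups\vd)_n$. So $(\Ups\vd)_n\le L_n\varepsilon_n$ if $d_n>0$. The same holds if $d_n=0$, since then $(\Ups\vd)_n\le0$. When $\Ups$ is a $P$ matrix, (\ref{Mmatrix}) gives $\vd\le\mathbf{r}$. When $\cF$ is strongly monotone, summing (\ref{sens}) over $n$ gives $\csm\|\vd\|^2\le\|\Del_L\|\,\|\vd\|$, which proves (\ref{distance}). In both cases, taking $\Del=0$ also shows that the NE is unique.

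2) Let $\ve$ be the entrywise positive part of $\vf_n(\va^*)-\vf_n(\ta^*)$. By part 3) and (\ref{cover}), $\ve\in\cE_n$. Using (\ref{Psi}), \textbf{A2}, and the definition of the NE in turn,
\[
\widetilde u_n^*\le v_n(\ta_n^*,\vf_n(\ta^*)+\ve)\le v_n(\ta_n^*,\vf_n(\va^*))\le v_n^* .
\]

\section{Proof of Proposition 1}
In both parts, the users have a common utility $v$ and simplices with budget $1$.

1) Take $K=2$, $\vf_n=0$, and $\varepsilon_n=1/(\sqrt2L)$. In the notation of Appendix B, let
\[
v=3(s+t)-\tfrac12(s^2+t^2)-L(1+s)\xi-L(2-t)\eta .
\]
Then \textbf{A1}--\textbf{A3} hold, $\Ups=\mathbf{I}$, $\csm=1$, $L_n=L$, and $\va_n^*=(\frac12,\frac12)$. At $\ta_n^*=(0,1)$ and $\ve_n=(1,1)/(2L)$, we have $\nabla_av=(\frac52,\frac52)$ and $-\nabla_gv=(L,L)$. So $\ta^*$ is an RNE, and $\|\va_n^*-\ta_n^*\|=1/\sqrt2=L\varepsilon_n$.

2) Choose an integer $M\ge1$ with $\alpha+\alpha/M<b+\gamma^2/4$, and put $c=\alpha+\alpha/M-b/2$. Let $K=M+1$, and write $[s;t]$ for $(s,t,\dots,t)\in\mathbb{R}^K$. Take $\vf_1=[a_2^1;0]$, $\vf_2=[a_1^1;0]$, and
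\[
v(\va_n,\vg)=[\ell';\ell]\T\va_n-\frac\alpha2\|\va_n\|^2-b\,a_n^1g^1+\psi(g^1)+\sum_{k\ge2}(c\,a_n^k-D)g^k ,
\]
where $\ell,\ell',D$, and $\psi$ are chosen below. The vectors $\mathbf{u}=[\frac12;-1]$ and $\mathbf{w}=[2M;1]$ are orthogonal. For large $R$, consider
\[
\va_1=[1;0],\quad \va_2=[0;1/M],\quad
\ve_1=R\mathbf{w}+\mathbf{u}/2,\quad \ve_2=R\mathbf{w}-\mathbf{u}/2 .
\]
The two errors are positive and have the same norm, which we take as $\varepsilon_1=\varepsilon_2$. The first coordinates of the perturbed observations are $\xi_1=2MR+\frac14$ and $\xi_2=\xi_1+\frac12$. We require $\psi''=\gamma^2$ on $[\xi_1,\xi_2]$.

The value of $-\nabla_gv$ for user 1 minus that for user 2 is then $\mathbf{q}=[b+\gamma^2/2;\,c/M]$. Since $\mathbf{u}\T\mathbf{q}=b+\gamma^2/4-\alpha-\alpha/M>0$, we can write $\mathbf{q}=\lambda\mathbf{u}+\kappa\mathbf{w}$ with $\lambda>0$. Put
\[
\vp_1=\Big(\lambda+\frac{\kappa}{2R}\Big)\ve_1,\qquad
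\vp_2=\Big(\lambda-\frac{\kappa}{2R}\Big)\ve_2,\qquad\text{so that}\quad \vp_1-\vp_2=\mathbf{q}.
\]
Fix $R$ so large that all entries of $\vp_1$ and $\vp_2$ exceed $|c|$. Choose $D$ and $\psi'(\xi_1)$ so that $-\nabla_gv=\vp_1$ for user 1. Then $-\nabla_gv=\vp_2$ for user 2, $D>|c|$, and $\psi'(\xi_2)<0$. Extend $\psi$ to a $C^2$ function on $\mathbb{R}$ with $0\le\psi''\le\gamma^2$ and $\psi'<0$, by letting $\psi''$ fall quickly to zero to the right of $\xi_2$. Now \textbf{A2} holds, and both errors are worst cases by Remark 3.

The value of $\nabla_av$ for user 1 minus that for user 2 is $[b/2-\alpha;\,\alpha/M-c]$, whose entries are all equal. We can thus choose $\ell'-\ell$ so that each of the two gradients has equal entries, and then take $\ell$ large enough for \textbf{A1}. By Remark 3 and Lemma 1, $(\va_1,\va_2)$ is an RNE, and by symmetry so is $(\va_2,\va_1)$. Finally, $\mH_n=\alpha\mathbf{I}$ and $\mX_{nm}=\diag(1,0,\dots,0)$, so the constants are $\alpha$, $b$, and $\gamma$.

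\section{Proof of Theorem 4}
1) Fix $n$, and let $S$ be the maximum of $a_n^k+f_n^k(\va)$ over all $k$ and $\va\in\cA$. We omit $n$ where possible and write $s^k=a^k+g^k$. Differentiating (\ref{log}) gives
\[
\mH=-\mB=\diag\big((s^k)^{-2}\big),\qquad \mC=\diag\big((g^k)^{-2}-(s^k)^{-2}\big),
\]
so $\alpha_n=S^{-2}$ and $\beta_{nm}=\max_kx_{nm}^k/(y^k)^2$. We claim that every saddle point at an $\vf\in\vf_n(\cA)$ satisfies, with $\vg=\vf+\ve$,
\begin{equation}\label{level}
s^j\le(S/y^k)\,g^k\qquad\forall\,j,k .
\end{equation}
If $a^j>0$, then $s^j\le s^k$, since otherwise moving a little power from $j$ to $k$ would raise the utility. The claim follows from $s^k/g^k\le1+a^k/y^k\le S/y^k$. If $a^j=0$, take an $i$ with $a^i>0$, which exists because the budget is spent. Then $e^j=0$, since otherwise replacing $(e^i,e^j)$ by $(\|(e^i,e^j)\|,0)$ would lower the utility. Hence $s^j=f^j\le S$, and the claim follows from $g^k\ge y^k$.

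Now take two RNEs and let $d_m=\|\delta\va_m\|$. Being linear, (\ref{level}) holds on the whole segment of Lemma 2. Substituting $-\delta a^k\delta f^k\le\frac12(\delta a^k)^2+\frac12(\delta f^k)^2$ into (\ref{key}) gives, at a point of that segment,
\[
\sum_k\frac{(\delta a^k)^2}{(s^k)^2}
\le\frac12\sum_k\Big(\frac1{(s^k)^2}+\frac1{(g^k)^2}\Big)(\delta f^k)^2
\le\sum_k\frac{(\delta f^k)^2}{(g^k)^2}.
\]
Multiplying by $\max_j(s^j)^2$, and using (\ref{level}) and $S\ge y^k$, we get
\[
d_n^2\le\sum_k(S/y^k)^2(\delta f^k)^2\le S^4\sum_k\frac{(\delta f^k)^2}{(y^k)^4}
\le S^4\Big(\sum_{m\ne n}\beta_{nm}d_m\Big)^2 .
\]
Thus $\Ups\vd\le0$, and $\vd=0$ by (\ref{Mmatrix}). Existence follows from Theorem 1.

2) Take $N=K=2$, budgets $9$, $\mathbf{y}_1=(19,28)$, $\mathbf{y}_2=(1,19)$, and $\Del=(\sqrt{146},0)$. Let $x_{21}^1=1$, and let all other cross gains vanish. Then $\Ups$ is triangular with a positive diagonal, so it is a $P$ matrix. By Remark 3, the NE is $\va_1^*=\va_2^*=(9,0)$.

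The RNE is $\ta_1^*=(6,3)$, $\ta_2^*=(9,0)$, with $\ve_1=(11,5)$. Indeed, user 1 has $\vg=(30,33)$, $\nabla_av_1=(\frac1{36},\frac1{36})$, and $-\nabla_gv_1=\ve_1/1980$, while user 2 has $\nabla_av_2=(\frac1{16},\frac1{19})$. Assertion (C2) fails because
\[
\widetilde u^*=\log\Big(\frac{36}{30}\cdot\frac{36}{33}\cdot\frac{16}{7}\Big)=\log\frac{1152}{385}
>\log\frac{14}{5}=\log\Big(\frac{28}{19}\cdot\frac{19}{10}\Big)=v^* .
\]

For (C3), set $x_{21}^1=0$ too, which changes neither equilibrium. Multiply all budgets, noise powers, and $\Del$ by $\lambda>0$. The equilibria are multiplied by $\lambda$, so their distance is $3\sqrt2\,\lambda$. The users are uncoupled and $a_n^k+f_n^k\le37\lambda$, so $\Ups$ is a $P$ matrix and $\cF$ is strongly monotone with $\csm\ge(37\lambda)^{-2}$. Hence $\|\Del\|/\csm\le37^2\sqrt{146}\,\lambda^3$, which is smaller than $3\sqrt2\,\lambda$ for $\lambda=1/100$.

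\end{document}
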